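# A short proof of the error expansions for kernel distribution estimation with grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reyes, Francisco-Fernández, Cao and Barreiro-Ures (2019) expanded the mean squared error and the mean integrated squared error of a kernel distribution estimator computed from interval counts. This note gives a short, self-contained proof of their theorem. Rounding the observations to interval midpoints is exchanged for rounding the argument of the distribution function to the nearest endpoint. One integration by parts and one Taylor expansion then give both the bias and the variance. The hypotheses are weaker than the original ones. The distribution has compact support and is twice continuously differentiable on the real line, the kernel is a compactly supported symmetric density of bounded variation, and the bandwidth $h$ tends to zero. The intervals are non-random, cover the support and have maximum length $o(h^{3/2})$.

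*MSC:* 62G05, 62G20.

*Keywords:* Distribution function estimation, interval data, mean integrated squared error, rounding error

## 1 Motivation

When a process is inspected only from time to time, the record shows how many events took place between inspections, but not when each of them occurred. Seedling emergence is an example. For counts of this kind, Cao et al. (2013) estimated the distribution function by placing the observations at the midpoints of their intervals and smoothing with a kernel.

The main theoretical result on this estimator is Theorem 3.1 of Reyes et al. (2019). It shows that, under smoothness conditions and for sufficiently fine grouping, the mean squared error (MSE) and the mean integrated squared error (MISE) have the same expansions as for ungrouped data. Their proof, the only one we know, runs through 41 numbered displays. It expands each interval probability and converts the resulting sums into integrals, using derivatives of order up to six and Ostrowski's inequality. The multinomial covariances need a further expansion in two variables.

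The proof given here has no sums over intervals and no covariances. Its starting point is an exact formula for the moments of one summand of the estimator. In that formula, grouping is just a small perturbation of the point at which the distribution function is evaluated. The perturbation is the derivative of a function of even smaller order, so it nearly averages out.

Section 2 fixes the notation and discusses earlier work. Section 3 states the theorem and checks that it contains the original one. Section 4 concludes. The whole proof is in Appendix A, and Appendix B verifies an example that the proof does not use.

## 2 The kernel distribution estimator and earlier work

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function $F$ and density $f$. Given points $y_0<\dots<y_k$, write $l_i$ and $t_i$ for the length and the midpoint of $[y_{i-1},y_i)$, and $w_i$ for the fraction of the sample falling in it. The maximum length is $\ell=\max_i l_i$. For a kernel $K$ with distribution function $\mathbb K$ and a bandwidth $h>0$, the estimator is

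$$
\hat F_h^g(x)=\sum_{i=1}^k w_i\,\mathbb K\left(\frac{x-t_i}{h}\right). \tag{1}
$$

Its errors are measured by

$$
\mathrm{MSE}\big[\hat F_h^g(x)\big]=\mathbb E\Big\{\big[\hat F_h^g(x)-F(x)\big]^2\Big\},\qquad
\mathrm{MISE}\big(\hat F_h^g\big)=\int \mathrm{MSE}\big[\hat F_h^g(x)\big]\,dx .
$$

Integrals without limits extend over $\mathbb R$. The constants needed below are

$$
\mu_2(K)=\int z^2K(z)\,dz,\qquad C_0=2\int zK(z)\mathbb K(z)\,dz,\qquad A(f')=\int f'(x)^2dx .
$$

For ungrouped data, the error expansions are classical (Azzalini, 1981; Reiss, 1981; Jones, 1990). From that theory we borrow the practice of writing the first two moments as averages of a distribution function against $d\mathbb K$ and $d(\mathbb K^2)$. The effect of binning on kernel density estimators was studied by Hall (1982), Scott and Sheather (1985) and Hall and Wand (1996) for equal lengths, and by Reyes, Francisco-Fernández and Cao (2016) for unequal ones.

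It is also well known that the mean of a rounding error is of second order in the spacing. Integrating the sawtooth function by parts is the Euler–Maclaurin step associated with the corrections of Sheppard (1897). For uniform grids, Plaue and Gutzeit (2026, Lemma 5.1 and Theorem 6.2) use it to bound the mean error sharply by the total variation of the density, and they review earlier bounds. Chen (2021, Lemmas 3 and 5) exploits the same cancellation on non-uniform grids. Step 2 of our proof is a version of this known argument. Our contribution is to apply it to the kernel variable instead of the data, through formula (A.2), which serves for the bias and the variance at once. None of the results just cited is assumed.

## 3 Theoretical results

Limits are taken as $n\to\infty$. The bandwidth and the intervals may depend on $n$, while $K$ and $F$ are fixed.

**Assumption 3.1** *$K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has finite total variation $\mathrm{TV}(K)$.*

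**Assumption 3.2** *The distribution is supported in a compact interval $[\mathscr L,\mathscr U]$, and $F$ is twice continuously differentiable on $\mathbb R$.*

**Assumption 3.3** *The bandwidths $h>0$ are non-random and $h\to0$.*

**Assumption 3.4** *The intervals are non-random, with $y_0\le\mathscr L$, $y_k\ge\mathscr U$ and $\ell=o(h^{3/2})$.*

Each of these follows from the assumption with the same number in Reyes et al. (2019). Their kernel has a bounded third derivative, so it is Lipschitz on $[-1,1]$ and has finite variation. Their $F$ has four continuous derivatives. Their average length $\bar l$ satisfies $\bar l=o(h^{5/3})$ and $\max_i|l_i-\bar l|=o(\bar l)$, which gives

$$
\ell=\bar l\,(1+o(1))=o(h^{5/3})=o(h^{3/2}).
$$

Their conditions $nh\to\infty$ and $n\bar l\to\infty$ are not needed. The next result therefore contains their Theorem 3.1.

**Theorem 3.1** *If Assumptions 3.1 to 3.4 hold, then $C_0>0$ and, uniformly in $x\in\mathbb R$,*

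$$
\mathrm{MSE}\big[\hat F_h^g(x)\big]=\frac{h^4}{4}\mu_2(K)^2F''(x)^2+\frac1nF(x)[1-F(x)]-\frac hnF'(x)C_0+o\Big(\frac hn\Big)+o(h^4). \tag{2}
$$

*Moreover,*

$$
\mathrm{MISE}\big(\hat F_h^g\big)=\frac{h^4}{4}\mu_2(K)^2A(f')+\frac1n\int F(x)[1-F(x)]\,dx-\frac hnC_0+o\Big(\frac hn\Big)+o(h^4). \tag{3}
$$

**Remark 3.1** As in the original theorem, the smoothness of $F$ includes the ends of the support. This is needed even without grouping: for a uniform distribution, the integrated squared bias has exact order $h^3$. See Tenreiro (2013) for such boundary effects.

**Remark 3.2** The leading terms of (3) are minimized by a bandwidth of order $n^{-1/3}$. For such bandwidths, the length condition in Assumption 3.4 reads $\ell=o(n^{-1/2})$. The original conditions ask for asymptotically equal lengths of order $o(n^{-5/9})$.

**Remark 3.3** For arbitrary interval lengths, the condition $\ell=o(h^{3/2})$ cannot be relaxed to $\ell=O(h^{3/2})$. Appendix B gives an example in which (2) then fails.

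## 4 Conclusions

The expansions of Reyes et al. (2019) follow from an exact moment formula, an integration by parts and a second-order Taylor expansion. The remainders are uniform in $x$, so the MISE needs no separate analysis. The argument also explains the grouping condition. Under Assumptions 3.1 to 3.3, and with $\ell=o(h)$, grouping changes the bias by $O(\ell^2/h)+o(h^2)$. This is negligible beside $h^2$ when $\ell=o(h^{3/2})$, however unequal the intervals are.

## Appendix A. Proof of Theorem 3.1

**Proof** All $O$ and $o$ terms are uniform in $x$. Take $n$ large enough that $\ell\le h$. Extend the partition to the whole line by adding intervals of length $\ell$ on both sides. These have probability zero, so the estimator is unchanged. Let $e(u)$ be the signed distance from $u$ to the nearest endpoint:

$$
e(u)=u-y_i\quad\text{for } t_i\le u<t_{i+1}.
$$

Then $|e|\le\ell/2$.

*Step 1: an exact formula.* Let $T$ be the midpoint of the interval containing $X$, and put

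$$
m_r(x)=\mathbb E\left[\mathbb K\Big(\frac{x-T}{h}\Big)^r\right],\qquad r=1,2.
$$

The estimator (1) is the average of $n$ independent copies of $\mathbb K((x-T)/h)$. Hence

$$
\mathrm{MSE}\big[\hat F_h^g(x)\big]=[m_1(x)-F(x)]^2+\frac1n\big[m_2(x)-m_1(x)^2\big]. \tag{A.1}
$$

Let $Z_1$ and $Z_2$ be independent of $X$, with distribution functions $\mathbb K$ and $\mathbb K^2$, that is, with densities $K$ and $2K\mathbb K$. Then

$$
|Z_r|\le1,\qquad \mathbb E[Z_1]=0,\qquad \mathbb E[Z_1^2]=\mu_2(K),\qquad \mathbb E[Z_2]=C_0 .
$$

Since $Z_2$ is distributed as the maximum of two independent copies $Z,Z'$ of $Z_1$, we have $C_0=\frac12\mathbb E|Z-Z'|>0$.

For $t_i\le u<t_{i+1}$, the events $\{T\le u\}$ and $\{X<y_i\}$ coincide. Thus $\mathbb P(T\le u)=F(u-e(u))$ for every $u$. Computing $\mathbb P(T+hZ_r\le x)$ by conditioning on $T$, and again by conditioning on $Z_r$, gives

$$
m_r(x)=\mathbb E\big[F(x-D_r)\big],\qquad\text{where } D_r=hZ_r+e(x-hZ_r). \tag{A.2}
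$$

*Step 2: the rounding error averages out.* At $t_i$, the function $e$ jumps from $l_i/2$ to $-l_i/2$, and elsewhere it has slope one. So $e^2$ is continuous and piecewise quadratic, with derivative $2e$ between the midpoints. Stieltjes integration by parts, with no boundary terms because $K$ has compact support, gives

$$
\mathbb E[D_1]=\int e(x-hz)K(z)\,dz=\frac1{2h}\int e(x-hz)^2\,dK(z). \tag{A.3}
$$

Therefore $|\mathbb E[D_1]|\le \mathrm{TV}(K)\,\ell^2/(8h)=o(h^2)$, by Assumption 3.4.

*Step 3: Taylor expansion.* The function $F''$ is continuous with compact support, so $F'$ and $F''$ are bounded and $F''$ is uniformly continuous. Since $|D_r|\le2h$, Taylor's formula in (A.2) yields

$$
m_r(x)=F(x)-F'(x)\,\mathbb E[D_r]+\tfrac12F''(x)\,\mathbb E[D_r^2]+o(h^2). \tag{A.4}
$$

From $|D_r-hZ_r|\le\ell/2=o(h)$ we get

$$
\mathbb E[D_1^2]=h^2\mu_2(K)+o(h^2),\qquad \mathbb E[D_2]=hC_0+o(h),\qquad \mathbb E[D_2^2]=O(h^2).
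$$

Together with Step 2, this turns (A.4) into

$$
m_1(x)=F(x)+\tfrac12h^2\mu_2(K)F''(x)+o(h^2),\qquad m_2(x)=F(x)-hC_0F'(x)+o(h).
$$

In particular, $m_1(x)^2=F(x)^2+O(h^2)$. Substituting in (A.1) proves (2).

*Step 4: integration.* Suppose that $h\le1/2$ and that $x$ lies outside $I=[\mathscr L-1,\mathscr U+1]$. Then $F(x-D_r)=F(x)\in\{0,1\}$, so the MSE at $x$ is zero by (A.1) and (A.2). The three explicit terms of (2) also vanish there. It therefore suffices to integrate the uniform expansion (2) over the fixed bounded interval $I$. Since $\int_I F'(x)\,dx=1$ and $F''=f'$, the result is (3). ∎

## Appendix B. The example in Remark 3.3

Let $K$ and $F$ satisfy Assumptions 3.1 and 3.2, with $K$ continuously differentiable on $\mathbb R$ and $K(0)>0$. Let $x$ be a point at which $f$ is maximal, so that $F'(x)>0$ and $F''(x)=0$. Take $h=n^{-1/3}$ and $\ell=h^{3/2}$. Make $x$ an endpoint, and cover the support with intervals of length $\ell$ to its left and $\ell/2$ to its right.

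The mean of $e^2$ over an interval of length $l_i$ is $l_i^2/12$. In the variable $z$, the intervals have length at most $\ell/h\to0$, so the oscillation of $K'$ over them tends to zero uniformly. Replacing $e^2$ by its interval means therefore changes the last integral in (A.3) by $o(\ell^2)$. Consequently,

$$
\mathbb E[D_1]=\frac1{2h}\left[\frac{\ell^2}{12}\int_0^1K'(z)\,dz+\frac{\ell^2}{48}\int_{-1}^0K'(z)\,dz+o(\ell^2)\right]=-\frac{K(0)}{32}h^2+o(h^2).
$$

Formula (A.4) and the other three moment estimates in Step 3 use only $\ell=o(h)$, so they remain valid. The bias at $x$ is thus $K(0)F'(x)h^2/32+o(h^2)$, and the variance expansion is unchanged. The MSE exceeds the explicit terms of (2) by $[K(0)F'(x)/32]^2h^4+o(h^4)$. Since $h/n=h^4$, the expansion (2) fails.
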